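# Certified Global Optimization For Susceptibility Artifact Correction Of EPI-MRI In Almost Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reversed gradient correction of Echo Planar Imaging (EPI) data leads to a non-convex registration problem with invertibility constraints, for which existing fast solvers guarantee at most stationarity. We show that the global minimizer can be computed to any number of digits in time almost linear in the number $n$ of unknowns and in a condition number. We use a mass-conserving face-staggered discretization whose objective is submodular for all image data. Our deterministic algorithm returns two feasible field maps that enclose every global minimizer and differ by at most $\varepsilon$ at every grid point. It runs in time $(nK)^{1+o(1)}\operatorname{polylog}(1/\varepsilon)$, where $K$ depends on the displacement range and on the mean response of the minimizer to a uniform force. We also prove that ill conditioning is rare. For any data, adding a uniform force of any size outside a set of small measure gives a problem whose $K$ is bounded independently of $n$. The results extend to scalar imaging models with non-convex data terms of bounded curvature and smooth convex or anisotropic total variation regularizers, for which previous global methods have cost polynomial in $1/\varepsilon$.

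## 1. Introduction

EPI is the standard acquisition technique in diffusion and functional MRI. Its speed comes with a high sensitivity to inhomogeneities of the magnetic field, which displace signal along the phase-encoding direction. Chang and Fitzpatrick [6] observed that reversing this direction reverses the displacement. The field can therefore be estimated by registering two oppositely distorted images.

This idea underlies several widely used tools; see, e.g., [2, 11, 19]. Macdonald and Ruthotto [16] introduced a face-staggered discretization in which the distance term and the invertibility constraints separate over image columns. They obtained Gauss-Newton and ADMM schemes with essentially linear cost per iteration, and analyzed convergence to stationary points. Later methods use one-dimensional optimal transport, either as a starting guess [13] or followed by smoothing [7]. None of these methods guarantees a global minimizer of the regularized problem. Local minimizers can be wrong by several voxels even for undistorted data; see Section 3.

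Global methods for scalar unknowns have been developed in computer vision and combinatorial optimization. Graph cuts [9, 12, 20] and functional lifting [18] discretize the range of the unknown into labels. For a range $[-R,R]$ and a quadratic regularizer, resolving the solution to accuracy $\varepsilon$ takes a graph with at least on the order of $nR^2/\varepsilon^2$ arcs. If the objective has curvature at most $M$ and grows quadratically with constant $\mu$, the usual rounding estimate guarantees this accuracy at every grid point with $O(n^2R^2(M/\mu)/\varepsilon^2)$ arcs. General algorithms for continuous submodular minimization [3, 4] are also polynomial in $1/\varepsilon$. Label hierarchies [15] and sublabel-accurate relaxations [17] reduce the cost in practice, but do not guarantee the global minimizer. A cost logarithmic in $1/\varepsilon$ is classical when all terms are convex [1, 10].

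In this paper we obtain a cost that is polylogarithmic in $1/\varepsilon$ and almost linear in $n$, without convexity. We prove three results.

- The global minimizer can be enclosed to accuracy $\varepsilon$ in the maximum norm in time $(nK)^{1+o(1)}\operatorname{polylog}(1/\varepsilon)$ (Theorem 4.1). Here $K=R(R+M\chi)$, and $\chi$ is the mean displacement of the minimizer per unit of uniform force.
- Quadratic growth implies $\chi\le2/\mu$. Moreover, for arbitrary data, $\chi\le 6R/\sigma$ after adding any uniform force outside a set of measure $\sigma$ (Theorem 5.1).
- A polynomial dependence on $M\chi$ is unavoidable in our problem class (Proposition 5.3).

For bounded $R$, global minimization thus costs about as much as gradient descent on a strongly convex problem with the same $M$ and $\mu$. To our knowledge, no comparable bound was known for EPI correction or for the non-convex models of [9, 12, 18].

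The algorithm narrows an enclosure of the minimizer from level to level, as proximity scaling does for convex problems [10]. Without convexity, a coarse solution need not be close to the true one. We use instead that points satisfying Ekeland's inequality [8] in the $\ell_1$-norm, for slightly tilted objectives, bound the true minimizer from both sides. This rests on Topkis's comparison argument [22] and is related to persistency in discrete labeling [14, 21].

The enclosures are narrow only on average, and a few wide intervals would make the usual graph too large. The main work is to compute exact Ekeland points using roughly the square root of the usual number of labels. The column structure of the constraints in [16] is essential for this step.

Section 2 recalls the model, and Section 3 discretizes it. Section 4 presents the algorithm and its analysis. Section 5 studies the condition number and gives extensions. Section 6 summarizes the results and their limits.

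## 2. Mathematical Formulation

We follow [6, 16], but measure all lengths in voxels. Let $\Omega=(0,m)^3$, and let the phase-encoding direction be $v=e_1$. The measured images $\mathcal I_{\pm v}\ge0$ are compactly supported. They are related to the undistorted image $\mathcal I$ and the field inhomogeneity $b$ by

$$
\mathcal I(x)=\mathcal I_v(x+b(x)v)\,(1+\partial_1b(x))=\mathcal I_{-v}(x-b(x)v)\,(1-\partial_1b(x)).\tag{2.1}
$$

The field is estimated by minimizing

$$
\frac12\int_\Omega\big(\mathcal I_v(x+bv)(1+\partial_1b)-\mathcal I_{-v}(x-bv)(1-\partial_1b)\big)^2dx+\frac\alpha2\int_\Omega|\nabla b|^2dx\tag{2.2}
$$

subject to $|\partial_1b|\le1$ and $|b|\le R$. Here $\alpha>0$, and the integer $R\ge1$ bounds the displacement. In global optimization $R$ should be physically meaningful, since a constant shift that moves both images out of $\Omega$ has objective value zero. Our complexity results hold for every $R$.

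## 3. Discretization

As in [16], we place the $n=(m+1)m^2$ unknowns on the $x_1$-faces of the voxels. Consider one image column, with unknowns $b_0,\dots,b_m$, and let $f$ and $g$ be the restrictions of $\mathcal I_v$ and $\mathcal I_{-v}$ to it. We assume that $f$ and $g$ take values in $[0,I_{\max}]$ and have Lipschitz constant at most $I_{\max}$. This holds for the linear interpolant of any voxel data in $[0,I_{\max}]$, however noisy.

We integrate the residual in (2.2) exactly along each voxel, where [16] uses the midpoint rule. This gives

$$
r_i(b)=\Phi_i(b_i)-\Phi_{i-1}(b_{i-1}),\qquad \Phi_i(s)=\int_{-\infty}^{i+s}f-\int_{-\infty}^{i-s}g .
$$

The stencil is the same as in [16], and $\Phi_i$ can be evaluated from prefix sums of the data. Let $D(b)=\frac12\sum r_i(b)^2$, summed over all voxels. Let $S(b)=\frac12\sum(b_i-b_{i'})^2$, summed over all pairs of grid neighbors. The discrete problem is

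$$
\min_{b\in C}\ \{J(b)=D(b)+\alpha S(b)\},\tag{3.1}
$$

where

$$
C=\{b\in[-R,R]^n:\ |b_i-b_{i'}|\le1\text{ whenever }i,i'\text{ are consecutive in a column}\}.\tag{3.2}
$$

We write $e$ for the vector of ones, and $\wedge,\vee$ for the componentwise minimum and maximum. The set $C$ is compact, convex, and closed under $\wedge$ and $\vee$. A function $F$ is *submodular* if $F(x\wedge y)+F(x\vee y)\le F(x)+F(y)$.

Our algorithm works for any partition of the unknowns into columns, and for any objective $F$ with the following two properties.

- **(A1)** $F(b)=\sum_i\varphi_i(b_i)+\sum_{(i,i')}\varphi_{ii'}(b_i,b_{i'})$, where the pairs form a graph of bounded degree, all terms are continuous, and each $\varphi_{ii'}$ is submodular on $[-R,R]^2$.
- **(A2)** $F-\frac M2\|\cdot\|_2^2$ is concave on $C$, for a known $M\ge1$.

**Lemma 3.1.** *The objective $J$ satisfies (A1) and (A2) with $M=\max\{1,\,24I_{\max}^2+12\alpha\}$.*

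*Proof.* We have $\Phi_i'(s)=f(i+s)+g(i-s)\in[0,2I_{\max}]$. Up to functions of one variable, $r_i^2/2$ equals $-\Phi_{i-1}(b_{i-1})\Phi_i(b_i)$. This is submodular because both factors are nondecreasing. The same argument applies to the terms of $S$.

On $C$, the residual is a difference of integrals of nonnegative functions over intervals of length at most 2. Hence $|r_i|\le2I_{\max}$. Also, $\Phi_i'$ is $2I_{\max}$-Lipschitz. Along a segment in $C$ with direction $d$, the function $r_i^2/2$ therefore has a Lipschitz derivative, and almost everywhere its second derivative is at most

$$
(\Phi_i'd_i-\Phi_{i-1}'d_{i-1})^2+2I_{\max}|r_i|\,(d_i^2+d_{i-1}^2)\le12I_{\max}^2(d_i^2+d_{i-1}^2).
$$

Each unknown occurs in at most two residuals, and $\|\nabla^2S\|_2\le12$. ∎

The midpoint rule does not preserve submodularity for all data, which is why we changed the quadrature. We close this section by comparing global and local minimizers.

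**Global minimizers recover the image.** Suppose that (2.1) holds for a field $b^\dagger$ satisfying the constraints, and that $f$ and $g$ vanish outside $[R,m-R]$ in every column. Then $\Phi_0=0$ on $[-R,R]$. Integrating (2.1) gives $\Phi_i(b_i^\dagger)=0$, so $D(b^\dagger)=0$.

For $b\in C$, the cumulative intensity of a corrected column has the error $E_i=\int_{i+b_i^\dagger}^{i+b_i}f$. Since $\Phi_i'(s)\ge f(i+s)\ge0$, we have $|E_i|\le|\Phi_i(b_i)|=|r_1+\dots+r_i|$. Hence every global minimizer satisfies

$$
\sum_{\text{columns}}\max_iE_i^2\le2mD(b)\le2m\alpha S(b^\dagger).
$$

**Local minimizers need not.** Let $m=32$ and $R=7$. In every column, let $f=g$ be the sum of two hat functions of half-width 1, centered at $11.5$ and $19.5$. There is no distortion, and $J(0)=0$. The function $s\mapsto D(se)$ is positive on $[2,6]$. At $s=4$ two of the four hats cancel, so $D(2e)=D(6e)=2D(4e)$.

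Now minimize $J$ over those $b\in C$ whose mean lies in $[2,6]$. As $\alpha\to\infty$, every limit point of the minimizers is a constant $se$ with $D(se)\le D(4e)$, so $2<s<6$. For large $\alpha$, problem (3.1) therefore has a non-global local minimizer whose mean error exceeds two voxels.

## 4. Numerical Optimization

Throughout this section $F$ satisfies (A1) and (A2). Superscripts denote iteration counters. For $t\in\mathbb R$ let

$$
F_t(b)=F(b)-t\,e^\top b,
$$

and let $b(t)$ denote any global minimizer of $F_t$ over $C$. We define

$$
\chi=\chi(F)=\sup\frac{\|b(t)-b(-t)\|_1}{2nt},\tag{4.1}
$$

where the supremum is over all $t>0$ and all choices of minimizers.

For running times, we assume that the terms of $F$ are bounded in absolute value by some $U\ge2$. We also assume that they can be evaluated at dyadic points in time polynomial in the number of digits. The only algorithmic result we import is [5, Theorem 1.1]. It implies that a minimum cut in a directed graph with $N$ arcs and integer capacities at most $W$ can be found deterministically in time $N^{1+o(1)}\log W$.

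Our main result is the following.

**Theorem 4.1.** *There is a deterministic algorithm, which does not need to know $\chi$, that computes points $\ell^j,u^j\in C$ for $j=0,1,\dots$ with the following properties.*

1. *Every global minimizer $b^*$ of $F$ satisfies $\ell^j\le b^*\le u^j$ for all $j$. The two sequences converge to the least and the greatest global minimizer.*
2. *Suppose $\chi<\infty$ and $0<\varepsilon<1$. Put $K=R(R+M\chi)$ and $\Lambda=\log(2nK/\varepsilon)$. Then $\|u^j-\ell^j\|_\infty\le\varepsilon$ is reached after $O(\Lambda^2)$ minimum cut computations, in graphs with $O(nK\Lambda^5)$ arcs. The total running time is*
$$
(nK)^{1+o(1)}\operatorname{polylog}(MU/\varepsilon).
$$

We prepare the proof with five lemmas and complete it in Section 4.5.

### 4.1. Enclosures

We call $u\in C$ an *upper fence at $t$* if $F_t(u)\le F_t(y)$ for all $y\in C$ with $y\ge u$. *Lower fences* are defined with the order reversed. For $\lambda\ge0$, we call $x\in C$ a *$\lambda$-Ekeland point* of $F_t$ if

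$$
F_t(x)\le F_t(y)+\lambda\|y-x\|_1\qquad\text{for all }y\in C.
$$

Restricting this inequality to $y\ge x$ and to $y\le x$ shows that

$$
\text{a $\lambda$-Ekeland point of $F_t$ is an upper fence at $t-\lambda$ and a lower fence at $t+\lambda$.}\tag{4.2}
$$

**Lemma 4.2.** *Let $u$ be an upper fence at $t'$. If $t\le t'$, then $F_t(y\wedge u)\le F_t(y)$ for all $y\in C$. If $t<t'$, then $b(t)\le u$. The mirrored statements hold for lower fences.*

*Proof.* Submodularity and the fence property give

$$
F_t(y)-F_t(y\wedge u)\ge F_t(y\vee u)-F_t(u)\ge(t'-t)\,\|(y-u)_+\|_1 .
$$

Both claims follow. ∎

A minimizer $b(t')$ is itself an upper fence at $t'$. We thus recover the monotonicity $b(t)\le b(t')$ for $t<t'$ from [22].

Say that $[\ell,u]$ is *valid for $t$* if $\ell\le u$, the point $\ell$ is a lower fence at some value $\le t$, and $u$ is an upper fence at some value $\ge t$. In that case the clipping map $y\mapsto(y\wedge u)\vee\ell$ preserves $C$. It increases neither $F_t$ nor the $\ell_1$-distance to any point of $[\ell,u]$.

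### 4.2. Sparse Label Sets

Fix a level $j\ge0$ and put

$$
\delta=2^{-j},\qquad T=j+\lceil\log_2(nR)\rceil+4,\qquad\eta=M\delta.\tag{4.3}
$$

Let $\ell\le x\le u$ be points of $C\cap\delta\mathbb Z^n$. We want to round any feasible $y\in[\ell,u]$ to a small set of labels, at a cost of order $\eta\|y-x\|_1$.

Unbiased rounding with spacing $s$ costs $O(Ms^2)$, so spacing $\sqrt{\delta d}$ would suffice at distance $d$ from $x_i$. However, neighbors whose constraint is nearly active must be rounded together. They need common labels modulo 1, and the following construction provides them.

For $k=0,\dots,j$ let

$$
s_k=2^k\delta,\qquad\rho_k=4T\,4^k\delta .
$$

Each $s_k$ divides 1. We define periodic sets $P_{ik}\subseteq\mathbb R$. If $10\rho_k\ge1$, which includes the case $k=j$, let $P_{ik}=\mathbb R$. Otherwise proceed as follows.

1. Split the circle $\mathbb R/\mathbb Z$ into equal half-open arcs of length between $10\rho_k$ and $20\rho_k$.
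2. For each $q=0,\dots,\lceil\log_2n\rceil$, cut every column into blocks of $2^q$ consecutive indices, the last one possibly shorter. The *$q$-window* of $i$ consists of its block and the adjacent blocks in its column.
3. Call an arc *heavy for $i$* if, for some $q$, it contains $x_{i'}\bmod1$ for at least $2^q/12$ indices $i'$ of the $q$-window of $i$.
4. Let $P_{ik}$ consist of the reals that lie, modulo 1, in a heavy arc or in an arc adjacent to one.

The label sets are

$$
\Gamma_i=\{x_i\}\cup\bigcup_{k=0}^j\Big(s_k\mathbb Z\cap P_{ik}\cap[\ell_i-s_k,\,u_i+s_k]\cap[-R,R]\Big),\qquad\Gamma=\prod_i\Gamma_i .
$$

**Lemma 4.3.** *Let $N=T^4\,(n+R\|u-\ell\|_1/\delta)$. Then $\sum_i|\Gamma_i|^2=O(N)$, and the label sets can be constructed with $O(N)$ arithmetic operations.*

*Proof.* Let $w=u_i-\ell_i$. The $k$-th set in the union has at most $3+w/s_k$ elements.

A $q$-window has at most $3\cdot2^q$ indices, so each $q$ contributes at most 36 heavy arcs. Thus $P_{ik}$ consists of $O(T)$ arcs per period. The $k$-th set therefore also has at most $O(RT\rho_k/s_k)=O(RT^2s_k/\delta)$ elements. This second bound remains true when $10\rho_k\ge1$.

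The minimum of two numbers is at most their geometric mean, so the $k$-th set has at most $3+O(T\sqrt{Rw/\delta})$ elements. Summing over $k$ and squaring gives $|\Gamma_i|^2=O(T^4(1+Rw/\delta))$.

The heavy arcs are found by sorting each window for each pair $(k,q)$, which takes $O(nT^3)$ operations. The labels are then found by testing each multiple of $s_k$ in $[\ell_i-s_k,u_i+s_k]$. ∎

**Lemma 4.4.** *For each $y\in C\cap[\ell,u]$ there is a random vector $Y\in C\cap\Gamma$ such that*

$$
\mathbb EY=y,\qquad\mathbb E\|Y-y\|_2^2\le\delta\|y-x\|_1,\qquad\mathbb E\|Y-x\|_1\le\Big(1+\frac1{16T}\Big)\|y-x\|_1 .
$$

*Proof.* Let $\lfloor a\rfloor_k$ be the largest multiple of $s_k$ not exceeding $a$. This map is monotone and commutes with integer shifts. Call $[\lfloor a\rfloor_k,\lfloor a\rfloor_k+s_k]$ the *$k$-cell* of $a$. The cells of $a$ are nested and increase with $k$.

*Clusters.* Consecutive indices $i,i'$ of a column satisfy $|\lfloor y_i\rfloor_k-\lfloor y_{i'}\rfloor_k|\le1$. Call them *$k$-linked* if equality holds. If they are not $k$-linked, the difference is at most $1-s_k$. In that case any point of the $k$-cell of $y_i$ is within distance 1 of any point of the $k$-cell of $y_{i'}$.

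A *$k$-cluster* is a maximal run of $k$-linked indices, possibly a single index. The $k$-cells of its members coincide modulo 1. Since $\lfloor a\rfloor_{k+1}=\lfloor\lfloor a\rfloor_k\rfloor_{k+1}$, each $k$-cluster with $k<j$ is contained in a $(k+1)$-cluster.

Call a $k$-cluster $A$ *rich* if $k=0$ or

$$
\sum_{i\in A}|y_i-x_i|\ge\rho_k|A| .
$$

Let $k(i)$ be the largest $k$ for which the $k$-cluster of $i$ is rich, and let $A(i)$ be that cluster. By nestedness, $k(\cdot)$ is constant on $A(i)$. The sets $A(i)$ therefore partition the indices. With a single $\omega$ uniform in $[0,1)$, define

$$
Y_i=\lfloor y_i+\omega s_{k(i)}\rfloor_{k(i)} .
$$

Then $Y_i$ is an endpoint of the $k(i)$-cell of $y_i$, it lies in $[-R,R]$, and $\mathbb EY_i=y_i$.

*Feasibility.* Let $i,i'$ be consecutive. If $k(i)=k(i')$, both values are rounded by the same monotone map, which commutes with integer shifts. Hence $|Y_i-Y_{i'}|\le1$. If $k(i)>k(i')$, then $i'\notin A(i)$, so the pair is not $k(i)$-linked. Both rounded values lie in their $k(i)$-cells, and again $|Y_i-Y_{i'}|\le1$. Thus $Y\in C$.

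*Labels.* Let $k=k(i)$. We only need to show $Y_i\in P_{ik}$, and we may assume $10\rho_k<1$. Then $k<j$, and the $(k+1)$-cluster $A'$ of $i$ is not rich. Since $\rho_{k+1}=4\rho_k$, at least half of the indices $i'\in A'$ satisfy $|y_{i'}-x_{i'}|\le8\rho_k$.

Modulo 1, the points $y_{i'}$ and $Y_i$ lie in a common cell of length $2s_k\le2\rho_k$. Hence these $x_{i'}$ are within $10\rho_k$ of $Y_i$ on the circle. They lie in the arc of $Y_i$ or in an adjacent arc.

Choose $q$ with $2^{q-1}<|A'|\le2^q$. Then $A'$ is contained in the $q$-window of $i$, and one of these at most three arcs receives at least $|A'|/6>2^q/12$ indices. That arc is heavy for $i$, so $Y_i\in P_{ik}$.

*Moments.* If $k(i)=0$, then $x_i\in\delta\mathbb Z$ is not in the interior of the cell of $y_i$. Therefore

$$
\mathbb E|Y_i-x_i|=|y_i-x_i|,\qquad\mathbb E(Y_i-y_i)^2\le\delta\operatorname{dist}(y_i,\delta\mathbb Z)\le\delta|y_i-x_i| .
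$$

If $k(i)=k\ge1$, then

$$
\mathbb E|Y_i-y_i|\le s_k/2\le\rho_k/(16T),\qquad\mathbb E(Y_i-y_i)^2\le s_k^2\le\delta\rho_k .
$$

Sum these bounds over $A(i)$, and use richness and the triangle inequality. Summing over the partition proves both estimates. ∎

The rounding is used only in the analysis. The algorithm itself is deterministic.

### 4.3. The Graph Cut Step

We keep the notation of Section 4.2. The next lemma shows that a single cut on the sparse labels competes with the whole continuous feasible set.

**Lemma 4.5.** *Let $[\ell,u]$ be valid for $t$, and let $0\le\lambda\le3T\eta$. One minimum cut in a graph with $O(N)$ arcs yields a point $z\in C\cap\delta\mathbb Z^n\cap[\ell,u]$ with*

$$
F_t(z)+\lambda\|z-x\|_1\le F_t(y)+(\lambda+\eta)\|y-x\|_1\qquad\text{for all }y\in C.\tag{4.4}
$$

*Proof.* We minimize $G(b)=F_t(b)+(\lambda+\eta/8)\|b-x\|_1$ over $C\cap\Gamma$, which contains $x$. We recall the standard reduction to a cut [12, 20].

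Let $a_{i0}<a_{i1}<\cdots$ be the labels in $\Gamma_i$, and let $\xi_{ip}\in\{0,1\}$ indicate that $b_i\ge a_{ip}$. Functions of one unknown are affine in $\xi$. Each pair term equals an affine function plus

$$
\sum_{p,q\ge1}c_{pq}\,\xi_{ip}(1-\xi_{i'q}),
$$

where $-c_{pq}$ is a mixed second difference of $\varphi_{ii'}$. By submodularity, $c_{pq}\ge0$. Thus, up to a constant, $G$ is a cut function.

The conditions $\xi_{i0}=1$ and $\xi_{i,p+1}\le\xi_{ip}$ are enforced by arcs whose capacity exceeds the sum of all finite capacities. So are the constraints of $C$. Indeed, $b_{i'}\ge b_i-1$ means that $\xi_{ip}\le\xi_{i'q}$ for each $p$, where $q$ is the least index with $a_{i'q}\ge a_{ip}-1$. If there is no such $q$, it means $\xi_{ip}=0$. By bounded degree and Lemma 4.3, the graph has $O(N)$ arcs.

We round the finite capacities to a common dyadic unit, so finely that the represented objective differs from $G$ by at most $\eta\delta/16$. Let $z'$ be the point given by a minimum cut. Distinct points of $\Gamma$ have $\ell_1$-distance at least $\delta$. So, for all $Y\in C\cap\Gamma$,

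$$
G(z')\le G(Y)+\tfrac\eta8\|Y-z'\|_1\le G(Y)+\tfrac\eta8\big(\|Y-x\|_1+\|z'-x\|_1\big).
$$

It follows that

$$
F_t(z')+\lambda\|z'-x\|_1\le F_t(Y)+(\lambda+\eta/4)\|Y-x\|_1.\tag{4.5}
$$

For $y\in C\cap[\ell,u]$, take $Y$ from Lemma 4.4. By (A2) and Jensen's inequality,

$$
\mathbb EF_t(Y)\le F_t(y)+\tfrac M2\,\mathbb E\|Y-y\|_2^2\le F_t(y)+\tfrac\eta2\|y-x\|_1 .
$$

Also, $(\lambda+\eta/4)/(16T)\le\eta/4$. Taking expectations in (4.5) gives (4.4) for $z'$ and all $y\in C\cap[\ell,u]$. Clipping $y$ extends the inequality to all $y\in C$. Finally, let $z$ be the result of clipping $z'$. ∎

### 4.4. Computing Ekeland Points

Inequality (4.4) is Ekeland's inequality when $z=x$. To reach such a point, we recenter the labels and repeat the step while slowly increasing $\lambda$. The step lengths then decrease geometrically.

**Lemma 4.6.** *Let $\ell,u\in C\cap\delta\mathbb Z^n$, and let $[\ell,u]$ be valid for $t$. Then $T$ minimum cuts, in graphs with $O(N)$ arcs, yield a $3T\eta$-Ekeland point of $F_t$ in $C\cap\delta\mathbb Z^n\cap[\ell,u]$.*

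*Proof.* Start from $x^0=\ell$. For $p=0,\dots,T-1$, let $x^{p+1}$ be the output of Lemma 4.5 with $x=x^p$ and $\lambda=\lambda_p:=3p\eta$. Put $d_p=\|x^{p+1}-x^p\|_1$.

Apply (4.4) at step $p$ with $y=x^{p+2}$, and at step $p+1$ with $y=x^{p+1}$. This gives

$$
\begin{aligned}
F_t(x^{p+1})+\lambda_pd_p&\le F_t(x^{p+2})+(\lambda_p+\eta)(d_p+d_{p+1}),\\
F_t(x^{p+2})+(\lambda_p+3\eta)d_{p+1}&\le F_t(x^{p+1}).
\end{aligned}
$$

Adding the two inequalities gives $d_{p+1}\le d_p/2$. Since $d_0\le2nR$, the choice of $T$ implies $d_{T-1}<\delta$. All iterates lie in $\delta\mathbb Z^n$, so $x^T=x^{T-1}$. Inequality (4.4) at the last step is now the claim, because $\lambda_{T-1}+\eta\le3T\eta$. ∎

### 4.5. Multilevel Strategy

Let $T_j$ be the value of $T$ in (4.3) at level $j$, and put $\theta_j=6T_jM2^{-j}$. The algorithm is as follows.

1. Set $\ell^{-1}=-Re$ and $u^{-1}=Re$.
2. For $j=0,1,\dots$, apply Lemma 4.6 twice at level $j$ with the enclosure $[\ell^{j-1},u^{j-1}]$. Let $u^j$ be the output for $t=\frac32\theta_j$, and let $\ell^j$ be the output for $t=-\frac32\theta_j$.
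3. Stop when $\|u^j-\ell^j\|_\infty\le\varepsilon$.

*Proof of Theorem 4.1.* The initial enclosure is valid for every $t$. Suppose that $[\ell^{j-1},u^{j-1}]$ is valid for $\pm\frac32\theta_j$. Then $u^j$ and $\ell^j$ are $\frac12\theta_j$-Ekeland points of the respective tilted objectives. By (4.2), $u^j$ is an upper fence at $\theta_j$ and a lower fence at $2\theta_j$. Likewise, $\ell^j$ is a lower fence at $-\theta_j$ and an upper fence at $-2\theta_j$. Lemma 4.2 gives

$$
b(-3\theta_j)\le\ell^j\le b^*\le u^j\le b(3\theta_j)\tag{4.6}
$$

for every global minimizer $b^*$.

Since $\theta_j/\theta_{j+1}=2T_j/(T_j+1)\ge8/5$, the new enclosure is valid for $\pm\frac32\theta_{j+1}$. Its endpoints lie in $2^{-j}\mathbb Z^n\subset2^{-j-1}\mathbb Z^n$. By induction, (4.6) holds for all $j$.

The sequence $b(3\theta_j)$ is nonincreasing. By continuity its limit minimizes $F$, and by (4.6) it is the greatest minimizer. Hence $u^j$ has the same limit. The argument for $\ell^j$ is symmetric. This proves part 1.

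By (4.1) and (4.6),

$$
\|u^j-\ell^j\|_1\le6n\chi\theta_j=36\,nM\chi\,T_j2^{-j}.\tag{4.7}
$$

The algorithm therefore stops at a level $j=O(\Lambda)$, and all $T_j$ that occur are $O(\Lambda)$. Level $j$ uses $2T_j$ cuts.

At level 0 we have $N=O(T_0^4nR^2)$. At level $j\ge1$, estimate (4.7) for $j-1$ gives

$$
N=O\big(T_j^5\,n(1+RM\chi)\big).
$$

After scaling, the capacities are integers with $O(\Lambda+\log(MU))$ bits. The running time now follows from [5]. ∎

## 5. Conditioning And Extensions

A quadratic growth constant is determined by the closest tie between competing solutions anywhere in the volume, so it can deteriorate as the image grows. The quantity $\chi$ is an average over the volume. We now show that it typically stays bounded.

**Theorem 5.1.** *Let $F$ be continuous and submodular on $C$.*

1. *If $F(b)\ge F(b^*)+\frac\mu2\|b-b^*\|_2^2$ on $C$ for some $b^*\in C$ and $\mu>0$, then $\chi(F)\le2/\mu$.*
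2. *For every $\sigma>0$, we have $\chi(F_\tau)\le6R/\sigma$ for all $\tau\in\mathbb R$ outside a set of Lebesgue measure at most $\sigma$.*

*Proof.* For part 1, let $d=b(t)-b^*$. The inequality $F_t(b(t))\le F_t(b^*)$ gives

$$
\frac\mu{2n}\|d\|_1^2\le\frac\mu2\|d\|_2^2\le|t|\,\|d\|_1 .
$$

So $\|d\|_1\le2n|t|/\mu$, and the claim follows from the triangle inequality.

For part 2, the function $h(t)=-\frac1n\min_CF_t$ is convex and $R$-Lipschitz, and $e^\top b(t)/n\in\partial h(t)$. Its second derivative is a positive measure $\nu$ of total mass at most $2R$. For $t>0$, the minimizers are ordered by Lemma 4.2, so

$$
\frac{\|b(\tau+t)-b(\tau-t)\|_1}{2nt}=\frac{e^\top\big(b(\tau+t)-b(\tau-t)\big)}{2nt}\le\frac{\nu([\tau-t,\tau+t])}{2t}.
$$

Thus $\chi(F_\tau)$ is bounded by the Hardy-Littlewood maximal function of $\nu$. By the weak-type maximal inequality, this function exceeds $c$ on a set of measure at most $3\nu(\mathbb R)/c\le6R/c$. Take $c=6R/\sigma$. ∎

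Generic linear perturbations are a familiar way to isolate minimizers. Here submodularity allows a single scalar parameter and gives a bound without $n$. The parameter also has a physical reading. If a term $\frac\gamma2\|b-\beta e\|_2^2$ ties the field to a nominal frequency offset $\beta$, then varying $\beta$ is the same as varying $\tau=\gamma\beta$.

Combining Lemma 3.1 with Theorems 4.1 and 5.1 gives our result for EPI.

**Corollary 5.2.** *Fix $I_{\max}$, $\alpha$, $R$, and $\mu,\sigma>0$. Consider any pair of images as in Section 3. In each of the following cases, the global minimizer is unique and can be computed, with certified error at most $\varepsilon$ at every grid point, in time $n^{1+o(1)}\operatorname{polylog}(1/\varepsilon)$:*

1. *problem (3.1), if it has quadratic growth with constant $\mu$;*
2. *the problem $\min_C\,(J-\tau e^\top b)$, for all $\tau\in[-1,1]$ outside a data-dependent set of measure at most $\sigma$, with no further assumption.*

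Some dependence on conditioning is necessary.

**Proposition 5.3.** *Let $\kappa$ be sufficiently large. Consider the problems satisfying (A1) and (A2) with $R=1$ and $M\chi\le\kappa$. Any deterministic algorithm that accesses the terms by evaluation, and locates the minimizer to within $1/4$ in the maximum norm, needs $\Omega(n\sqrt\kappa)$ evaluations in the worst case.*

*Proof.* Take columns of length one, $M=1$, no pair terms, and

$$
\varphi_i(s)=\min\{4/\kappa,\ (s-a_i)^2/2\},\qquad a_i\in[-1,1].
$$

Property (A2) holds because a minimum of concave functions is concave. On $[-1,1]$ we have $\varphi_i(s)\ge(s-a_i)^2/\kappa$, so $\chi\le\kappa$ by Theorem 5.1.

Each $\varphi_i$ is constant outside an interval of length $O(\kappa^{-1/2})$. For a small constant $c>0$, an adversary can answer $4/\kappa$ to the first $c\sqrt\kappa$ queries of $\varphi_i$. Consistent values of $a_i$ then remain in both $[-1,-\frac12]$ and $[\frac12,1]$. ∎

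By Lemma 4.3 and the Cauchy-Schwarz inequality, our algorithm uses $n\sqrt K\,\Lambda^{O(1)}$ labels in total. For bounded $R$, this number is therefore optimal up to logarithmic factors.

We finish with three extensions.

**The penalty formulation.** The Gauss-Newton schemes in [16, 19] add a term $\psi(b_i-b_{i-1})$ for each voxel, where $\psi$ is a positive multiple of $p^4/(1-p^2)$. Let $B$ bound the absolute values of the partial derivatives of $J$ on $C$. Choose $p_0\in(\frac12,1)$ with $\psi'(p_0)-\psi'(\frac12)>4RB$, and replace $\psi$ outside $[-p_0,p_0]$ by its tangents. The modified objective satisfies (A1) and (A2), with $M$ increased by $4\psi''(p_0)$.

Suppose one of its minimizers has $b_i-b_{i-1}>p_0$. Follow the column from $i$ for as long as the slopes exceed $\frac12$. This run contains at most $4R$ unknowns. Lowering all of them slightly is feasible, and changes the objective at a rate of at most $4RB+\psi'(\frac12)-\psi'(p_0)<0$. This is a contradiction. Slopes below $-p_0$ are excluded in the same way.

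The modified penalty is at most the original one, and the two agree on $[-p_0,p_0]$. Both problems therefore have the same minimizers, and Theorem 4.1 applies with the constants of the modified objective.

**Models without slope constraints.** Suppose all columns have length one. Rescaling the unknowns leaves $M\chi$ unchanged, so we may take $R=1$ and $K=1+M\chi$. This covers arbitrary data terms of bounded curvature, combined with smooth convex regularizers of differences, as in stereo matching.

**Total variation.** The same bound holds on a box for

$$
F(b)=\sum_i\varphi_i(b_i)+\sum_{(i,i')}c_{ii'}|b_i-b_{i'}|,\qquad c_{ii'}\ge0,
$$

when only the first sum satisfies (A2). It suffices to reprove Lemma 4.5. Take $\Gamma_i=\delta\mathbb Z\cap[\ell_i,u_i]$ and $Y_i=\lfloor y_i+\omega\delta\rfloor_0$. The moment bounds of Lemma 4.4 hold as in the case $k(i)=0$.

This rounding preserves the order of the components, so $\mathbb E|Y_i-Y_{i'}|=|y_i-y_{i'}|$. The total variation terms thus contribute no rounding error. Their mixed second differences vanish except between equal labels, so the graph has $O(n+\|u-\ell\|_1/\delta)$ arcs. The rest of the proof is unchanged.

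## 6. Summary And Conclusion

We have shown that reversed gradient correction can be solved globally at a cost almost linear in the number of voxels and in a condition number, and polylogarithmic in the accuracy. The mass-conserving discretization is submodular for all data. Ekeland points of two tilted problems enclose the minimizer, and the column structure of the constraints allows us to compute them with small graphs. The enclosure is valid at every level. If the minimizer is not unique, its limit identifies exactly the grid points at which the solution is ambiguous.

The results are theoretical, and we report no experiments. Any maximum flow code can be used, but the stated running time relies on [5], which is not currently practical. The constants $R$ and $M\chi$ are measured in voxel units. Like other unpreconditioned condition numbers, they can grow when a fixed object is resampled on finer grids. Theorem 5.1 does not exclude that $\tau=0$ is exceptional for a given data set. Finally, it remains open whether the running time, like the number of labels, can be made proportional to $\sqrt{M\chi}$.
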